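\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\def\FP{\operatorname{FP}}
\def\Th{\operatorname{Th}}
\def\supp{\operatorname{supp}}
\def\one{\mathbf{1}}

\begin{document}

\noindent{\Large\bf Maximally flexible motifs of threshold-linear networks}

\vspace{.3in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The directed graph of a competitive threshold-linear network (TLN) records which inhibitory weights are weak and which are strong. A dynamic regime of a graph is the set of all fixed point supports, stable and unstable, of some nondegenerate competitive TLN with that graph. The graphs with only one regime, called robust motifs, have been classified. Here we ask how many regimes a graph can have. We show that all graphs on $n$ nodes together have $2^{(1+o(1))n^3}$ regimes, and we characterize the sequences of graphs that reach this exponent on their own. They include all undirected graphs, the directed cycles, and almost all directed graphs. For acyclic graphs there is nothing in between: those with a target have one regime, and the others have $2^{(1+o(1))n^3}$. We also show that every graph without a target has at least $2^{(1/8-o(1))n^3}$ regimes, and we determine when the exponent has order $n^3$.

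\tableofcontents

\section{Introduction}

A wiring diagram leaves most of a neural circuit unspecified, since it says little about the values of the synaptic weights. One way to measure what it does specify is to count the behaviors that remain possible as the weights vary. When the count is small, the diagram has predictive power. When it is close to the count for networks with no prescribed wiring, the diagram has ruled out little.

We carry out such a count for threshold-linear networks (TLNs),
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
where $\theta>0$ and $[\,\cdot\,]_+=\max\{0,\cdot\}$. All TLNs in this article are {\it competitive}, meaning that $W_{ii}=0$ and $W_{ij}<0$ for $i\ne j$, and {\it nondegenerate}, a genericity condition recalled in Section~\ref{sec:prelim}. The graph $G_W$ has an edge $j\to i$, for $j\neq i$, exactly when $W_{ij}>-1$. The {\it support} of a fixed point is its set of active neurons, and $\FP(W)$ is the set of supports of all fixed points, stable or not. It does not depend on $\theta$.

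\begin{definition}
A {\it dynamic regime} of a graph $G$ is a set of the form $\FP(W)$ with $G_W=G$. We write $R(G)$ for the number of dynamic regimes of $G$.
\end{definition}

Curto, Langdon and Morrison \cite{robust} classified the {\it robust motifs}, which are the graphs with $R(G)=1$. Their answer is governed by {\it sources} (nodes that receive no edges) and {\it targets} (nodes that receive an edge from every other node). Apart from four small graphs, the robust motifs are the directed acyclic graphs (DAGs) with a target, and a similar family ending in a $2$-clique. They also observed that $R(G)$ varies widely among the other graphs: it is $2$ for the path on three nodes, $4$ for the $3$-clique, and $16$ for the $4$-cycle. They later listed the regimes of all graphs on three nodes \cite{geometry}. We are not aware of any result on the growth of $R(G)$. How large can it be, and which graphs lie at the opposite extreme from the robust motifs?

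A standard count of sign patterns shows that all graphs on $n$ nodes together have at most $2^{n^3+6n^2}$ regimes (Proposition~\ref{prop:upper}). This suggests the following definition. Throughout, $\log$ denotes the logarithm to base $2$.

\begin{definition}
Let $(G_n)$ be a sequence of graphs, where $G_n$ has $n$ nodes and $n\to\infty$. The sequence is {\it maximally flexible} if $\log R(G_n)=(1+o(1))n^3$.
\end{definition}

Maximal flexibility asks that about $n$ bits per synapse be recoverable from the list of fixed point supports, while every weight stays on its prescribed side of $-1$. It is not clear in advance that any graph can do this. Our main result says exactly which graphs do.

Call a nonempty set $\sigma\subseteq[n]$ {\it sourceless} if every node of $\sigma$ receives an edge from $\sigma$. Call it {\it targetless} if for every $k\in[n]$, inside or outside $\sigma$, there is a node $j\in\sigma\setminus\{k\}$ with $j\not\to k$.

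\begin{definition}\label{def:free}
A set $F\subseteq[n]$ is {\it free} if there is a nonempty set $C$ disjoint from $F$, called an {\it anchor} for $F$, such that either
\begin{itemize}
\item[(a)] every node of $C\cup F$ receives an edge from $C$, or
\item[(b)] $C$ is targetless.
\end{itemize}
We write $d(G)$ for the largest size of a free set, with $d(G)=0$ if there is none.
\end{definition}

In case (a) all sets between $C$ and $C\cup F$ are sourceless, and in case (b) they are all targetless.

\begin{theorem}\label{thm:maximal}
A sequence of graphs $(G_n)$ is maximally flexible if and only if $d(G_n)/n\to1$.
\end{theorem}

The condition holds for many familiar architectures. A graph is {\it undirected} if all its edges are bidirectional, and {\it oriented} if none are.

\begin{corollary}\label{cor:families}
The sequence $(G_n)$ is maximally flexible in each of the following cases:
\begin{enumerate}
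\item every $G_n$ is undirected;
\item every $G_n$ is oriented and has no target;
\item the minimum in-degree of $G_n$ tends to infinity;
\item $n$ minus the maximum in-degree of $G_n$ tends to infinity.
\end{enumerate}
In particular, the number of distinct sets $\FP(W)$ over all TLNs on $n$ neurons is $2^{(1+o(1))n^3}$.
\end{corollary}

Case 3 covers almost all directed graphs. Case 2, combined with the classification in \cite{robust}, gives a dichotomy for feedforward architectures.

\begin{corollary}\label{cor:dag}
Let $G$ be a DAG on $n$ nodes. If $G$ has a target, then $R(G)=1$. Otherwise, $\log R(G)=(1+O(1/\log n))\,n^3$.
\end{corollary}

Deleting any one edge into the target of a large robust DAG therefore takes it from the least possible flexibility to the greatest.

Our second theorem describes the larger class of graphs for which $\log R(G)$ has order $n^3$. Let $\nu(G)$ be the largest number of node-disjoint directed cycles in $G$, where a $2$-clique counts as a cycle, and put $\mu(G)=\max\{d(G),\nu(G),1\}$.

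\begin{theorem}\label{thm:cubic}
There are absolute constants $c_1,c_2,\mu_0>0$ such that the following hold for every graph $G$ on $n\ge2$ nodes, with $\mu=\mu(G)$.
\begin{itemize}
\item[(i)] If $G$ has no target, then $\log R(G)\ge\big(\tfrac18-O(1/\log n)\big)n^3$.
\item[(ii)] $\log R(G)\le c_2\,n^2\mu\log(2n/\mu)$.
\item[(iii)] If $\mu\ge\mu_0$, then $\log R(G)\ge c_1\mu^3$.
\end{itemize}
Consequently, $\log R(G_n)=\Theta(n^3)$ if and only if $\mu(G_n)=\Theta(n)$.
\end{theorem}

Table~\ref{table} collects some examples, which are discussed in Section~\ref{sec:examples}.

\begin{table}[ht]
\begin{center}\small
\begin{tabular}{l|c|c}
graph $G$ on $n$ nodes, $n$ large & $d(G)$ & $\log R(G)$\\
\hline\hline
DAG with a target & $0$ & $0$\\
directed cycle feeding a target & $1$ & $1$\\
disjoint $3$-cycles feeding a common target & $1$ & $\Theta(n^3)$\\
sources feeding a clique of size $\lceil\gamma n\rceil$, $0<\gamma<1$ & $\lceil\gamma n\rceil-2$ & $(\gamma^3+o(1))n^3$\\
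DAG without a target & $n-2$ & $(1+o(1))n^3$\\
clique or directed cycle & $n-2$ & $(1+o(1))n^3$\\
\hline\hline
\end{tabular}
\end{center}
\caption{Numbers of dynamic regimes. ``Feeding'' means that all edges from the first part to the second are present, and none in the other direction.}
\label{table}
\end{table}

Both theorems rest on the following pair of estimates. Call a set {\it admissible} if it is a singleton, sourceless, or targetless, and let $N(G)$ be the number of admissible sets.

\begin{theorem}\label{thm:bounds}
There is an absolute constant $K$ such that every graph $G$ on $n$ nodes with $d=d(G)\ge2$ satisfies
$$d^3-\frac{Kd^3}{\log d}\ \le\ \log R(G)\ \le\ n^2\big(\log N(G)+6\big).$$
\end{theorem}

The lower bound is the main work. We show that, whatever the edges inside a free set, nearly all of its neurons can be made to act as independent switches. Each switch then stores a linear threshold function of nearly all the others, and a few address neurons make all of these functions visible in $\FP(W)$.

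Several ingredients come from earlier work. The restriction of fixed points to admissible sets, and the use of row sums to prescribe a fixed point, are from \cite{robust}. The description of $\FP(W)$ by signs of determinants is from \cite{fp}. The counting uses theorems of Warren \cite{warren} and Zuev \cite{zuev}. Baldi and Vershynin \cite{bv1} used Zuev's theorem to count the update maps of recurrent networks of Boolean threshold gates, where the exponent is also $n^3$, and our addressing step is a form of their multiplexing technique \cite{bv2}. In their setting the whole update map is observed, whereas here we see only the supports of equilibria. Finally, Foniok, G\"artner, Klaus and Sprecher \cite{uso} showed that linear complementarity problems with $P$-matrices induce $2^{\Theta(n^3)}$ orientations of the cube. Each of those problems has a single solution, so that count does not give a comparable lower bound for sets of supports.

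Section~\ref{sec:prelim} reviews fixed points and the counting results we need. Section~\ref{sec:count} contains the construction and the proof of Theorem~\ref{thm:bounds}. Theorems~\ref{thm:maximal} and~\ref{thm:cubic} and the two corollaries are proved in Section~\ref{sec:maximal}.

\section{Preliminaries}\label{sec:prelim}

We write $\one$ for an all-ones vector, and $A_\sigma$ and $b_\sigma$ for the restrictions of a matrix and a vector to the indices in $\sigma$. Following \cite{fp,robust}, a TLN is {\it nondegenerate} if, for every nonempty $\sigma$, the matrix $I-W_\sigma$ is invertible and $(I-W_\sigma)^{-1}\one$ has no zero entry. This excludes the zero sets of finitely many nonzero polynomials, so nondegenerate TLNs are dense. Taking $|\sigma|=2$ shows that $W_{ij}\ne-1$.

Given a graph $G$ and $i\neq j$, put $g_{ij}=1$ if $j\to i$, and $g_{ij}=-1$ otherwise. If $G_W=G$, then $A=W-I+\one\one^T$ has zero diagonal and $g_{ij}A_{ij}>0$ for $i\neq j$. A vector $x$ is a fixed point of \eqref{eq:tln} if and only if
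\begin{equation}\label{eq:lcp}
x\ge0,\qquad y\le0,\qquad x_iy_i=0\ \text{ for all } i,
\end{equation}
where
\begin{equation}\label{eq:y}
y=(W-I)x+\theta\one=Ax-c\one,\qquad c=\one^Tx-\theta .
\end{equation}
The next lemma restates part of \cite[Proposition 3.2]{robust}.

\begin{lemma}\label{lem:admissible}
If $G_W=G$, then every $\sigma\in\FP(W)$ is admissible.
\end{lemma}

\begin{proof}
Supports are nonempty because $\theta>0$. Let $x$ be a fixed point with support $\sigma$, where $|\sigma|\ge2$. If $c\ge0$, then $(Ax)_i=c\ge0$ for each $i\in\sigma$, so $i$ receives an edge from $\sigma$. If $c<0$, then $(Ax)_k\le c<0$ for each $k\in[n]$, so $j\not\to k$ for some $j\in\sigma\setminus\{k\}$.
\end{proof}

\begin{theorem}[Warren \cite{warren}]\label{thm:warren}
Given $m\ge\ell$ real polynomials of degree at most $r$ in $\ell$ variables, the number of vectors in $\{-1,1\}^m$ that occur as their signs at some point is at most $(4erm/\ell)^\ell$.
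\end{theorem}

A {\it threshold family} on a set $V$ is a family of the form $\{T\subseteq V:\sum_{j\in T}w_j<t\}$, with real weights $w_j$ and threshold $t$. By lowering $t$ slightly, we always arrange that no subset sum equals $t$. Let $\Th(p)$ be the number of threshold families on a set of size $p$.

\begin{theorem}[Zuev \cite{zuev}]\label{thm:zuev}
$\log\Th(p)\ge p^2-O(p^2/\log p)$.
\end{theorem}

We end with two standard facts. For the argument in the second, see \cite[Chapter 1]{as}.

\begin{lemma}\label{lem:signed}
Prescribe for each of $p$ weights whether it is to be nonnegative or nonpositive. Then at least $2^{-p}\Th(p)$ threshold families can be written with such weights.
\end{lemma}

\begin{proof}
Replace each member of a threshold family by its symmetric difference with a fixed set $Y$. The result is a threshold family in which the weights indexed by $Y$ are negated. So every threshold family arises, by one of $2^p$ operations, from one with the prescribed signs.
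\end{proof}

\begin{lemma}\label{lem:hit}
Let $|V|\le n$ and $L\ge1$. Given at most $n$ subsets of $V$, each of size at least $L$, some subset of $V$ of size at most $n(1+\ln L)/L$ meets them all.
\end{lemma}

\begin{proof}
Select each element independently with probability $(\ln L)/L$. Each given set is missed with probability at most $1/L$. Add one element from each missed set. The expected total size is at most $n(\ln L)/L+n/L$.
\end{proof}

\section{Counting dynamic regimes}\label{sec:count}

This section proves Theorem~\ref{thm:bounds}. The upper bound is in Section~\ref{sec:upper}. For the lower bound, Section~\ref{sec:anchors} shows that an anchor can supply arbitrary constant inputs to its free set, and Section~\ref{sec:switches} turns most of the free set into switches. The threshold families are stored in Section~\ref{sec:lower}.

\subsection{The upper bound}\label{sec:upper}

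\begin{proposition}\label{prop:upper}
For every graph $G$ on $n\ge2$ nodes, $\log R(G)\le n^2(\log N(G)+6)$. All graphs on $[n]$ together have at most $2^{n^3+6n^2}$ regimes.
\end{proposition}

\begin{proof}
Take $\theta=1$. For nonempty $\sigma$, let $\Delta=\det(I-W_\sigma)$, let $x$ equal $(I-W_\sigma)^{-1}\one$ on $\sigma$ and vanish elsewhere, and define $y$ by \eqref{eq:y}. By \eqref{eq:lcp}, whether $\sigma\in\FP(W)$ is decided by the signs of the $n+1$ quantities
$$\Delta,\qquad \Delta x_i\ \ (i\in\sigma),\qquad \Delta y_k\ \ (k\notin\sigma).$$
By Cramer's rule, these are polynomials of degree at most $n$ in the $n(n-1)$ off-diagonal entries of $W$. None vanishes when $W$ is nondegenerate. For $\Delta y_k$, this is because $y_k=0$ would give $(I-W_{\sigma\cup\{k\}})^{-1}\one$ a zero entry.

By Lemma~\ref{lem:admissible}, only the $N=N(G)\ge n$ admissible sets need to be tested. Theorem~\ref{thm:warren} gives
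$$R(G)\le\Big(\frac{4e\,n(n+1)N}{n(n-1)}\Big)^{n(n-1)}\le(64N)^{n^2}.$$
Testing all $2^n-1$ nonempty sets in the same way proves the second statement.
\end{proof}

\subsection{Compatible systems and anchors}\label{sec:anchors}

It is convenient to work with affine maps that may have zero entries, and to pass to TLNs at the end.

\begin{definition}
A {\it system} on a finite set $V$ is an affine map $y=Ax+b$ of $\mathbb{R}^V$. Let $\sigma\subseteq V$ be such that $A_\sigma$ is invertible (this includes $\sigma=\emptyset$). The {\it $\sigma$-solution} is the unique $x$ that vanishes outside $\sigma$ and has $y_\sigma=0$. The system
\begin{itemize}
\item {\it accepts} $\sigma$ if this solution has $x_i>0$ for all $i\in\sigma$ and $y_k<0$ for all $k\notin\sigma$;
\item {\it rejects} $\sigma$ if it has $x_i<0$ for some $i\in\sigma$ or $y_k>0$ for some $k\notin\sigma$.
\end{itemize}
When $V$ is a set of nodes of $G$, the system and its matrix are called {\it compatible} if $A_{ii}=0$ and $g_{ij}A_{ij}\ge0$ for $i\ne j$.
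\end{definition}

Acceptance and rejection both persist under small changes of $A$ and $b$.

\begin{lemma}\label{lem:realize}
Let $y=Ax+b$ be a compatible system on $[n]$ in which the entries of $b$ are all positive or all negative. Then there is a TLN $W$ with graph $G$ such that $\FP(W)$ contains every nonempty accepted set, and contains no rejected set whose solution has a positive entry.
\end{lemma}

\begin{proof}
Divide row $i$ of the system by $|b_i|$, so that $b=-s\one$ with $s=\pm1$. Then multiply $A$ by a small positive number, so that its entries are less than $1$. Neither step changes the signs of $x$ or $y$ in any $\sigma$-solution. Now perturb the off-diagonal entries so that $g_{ij}A_{ij}>0$ and $W=I-\one\one^T+A$ is nondegenerate. A small enough perturbation preserves the finitely many invertibility conditions and strict inequalities under consideration. The matrix $W$ is competitive and has graph $G$.

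Suppose $\sigma\neq\emptyset$ is accepted, with solution $x$. For $i\in\sigma$ we have $s=(Ax)_i<\one^Tx$, so $\lambda=\theta/(\one^Tx-s)$ is positive. At the point $\lambda x$, the constant $c$ in \eqref{eq:y} is $\lambda s$, and the vector \eqref{eq:y} is $\lambda(Ax-s\one)$. Hence \eqref{eq:lcp} holds and $\sigma\in\FP(W)$.

Suppose next that $A_\sigma$ is invertible, that the $\sigma$-solution $x$ has a positive entry, and that $W$ has a fixed point $x^*$ with support $\sigma$. Then $A_\sigma x^*_\sigma=c\one$ and $A_\sigma x_\sigma=s\one$, so $x^*=\lambda x$ with $\lambda=c/s$. The positive entry of $x$ forces $\lambda>0$. Now \eqref{eq:lcp} gives $x\ge0$ and $Ax-s\one\le0$, so $\sigma$ is not rejected.
\end{proof}

An anchor removes the restriction on $b$.

\begin{lemma}\label{lem:anchor}
Let $F$ be a free set with anchor $C$, and let $y=Ax+b$ be any compatible system on $F$. Then there is a TLN $W$ with graph $G$ such that $C\cup S\in\FP(W)$ for every accepted set $S$, and $C\cup S\notin\FP(W)$ for every rejected set $S$.
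\end{lemma}

\begin{proof}
Put $s=1$ in case (a) of Definition~\ref{def:free}, and $s=-1$ in case (b). Each $i\in C\cup F$ has a node $\pi(i)\in C\setminus\{i\}$ with $g_{i\pi(i)}=s$. In case (b), so does every $i\in[n]$.

The $C\times C$ matrix with entries $s$ in the positions $(i,\pi(i))$ and zeros elsewhere is compatible. Since $|C|\ge2$, the determinant does not vanish identically on matrices with zero diagonal. We can therefore perturb this matrix to an invertible compatible matrix $B$ whose row sums all have sign $s$. Fix $L>\max_i|b_i|$, and define a system on $[n]$ by
$$y_C=B(x_C-\one),\qquad y_i=(Ax_F+b)_i+sL\,(x_{\pi(i)}-1)\quad(i\in F).$$
For $i\notin C\cup F$, put $y_i=-1$ in case (a), and $y_i=1-2x_{\pi(i)}$ in case (b).

This system is compatible, and all its constant terms have sign $-s$. Its principal submatrix on $C\cup S$ is block triangular, with diagonal blocks $B$ and $A_S$. If $A_S$ is invertible, the $(C\cup S)$-solution has $x_C=\one$. Its values of $x$ and $y$ on $F$ are then those of the $S$-solution, and $y_i=-1$ outside $C\cup F$. The result follows from Lemma~\ref{lem:realize}.
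\end{proof}

\subsection{Homogeneous blocks and switches}\label{sec:switches}

The one-variable system $y=x-h$ acts as a switch. For $h>0$ it accepts both states, off ($x=0$) and on ($x=h$). A compatible system cannot contain such a row, since its diagonal is zero. We create the missing diagonal term with a few {\it control} nodes that are always active.

Call a graph {\it homogeneous} if it is a clique, an independent set, or a transitive tournament (a DAG with an edge between every two nodes). Each of these has a compatible matrix that differs from the identity by a matrix of rank at most three. For the clique, this comes from the familiar fact that the matrix of squared distances $(i-j)^2$ has low rank. The controls cancel the low-rank part.

\begin{lemma}\label{lem:block}
In a homogeneous graph on $q+4$ nodes, one can choose $q$ nodes, called switches, and at most four other nodes, called controls, with the following property. For every real $M$ there is a compatible system on the switches and controls such that:
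\begin{enumerate}
\item the equations $y_c=0$, for all controls $c$, are together equivalent to equations $x_c=M+\ell_c$, where each $\ell_c$ is a linear form in the switch variables that does not depend on $M$;
\item these equations imply $y_i=x_i$ for every switch $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Label the switches $1,\dots,q$ and the controls $c_1,c_2,\dots$, and write $z_r=x_{c_r}-M$. All sums run over switches.

\underline{Case 1}: independent set. All coefficients must be nonpositive. Take
$$y_{c_1}=-z_2-\sum_jx_j,\qquad y_{c_2}=-z_1,\qquad y_i=-z_2-\sum_{j\ne i}x_j.$$
The control equations say that $z_1=0$ and $z_2=-\sum_jx_j$. They give $y_i=x_i$.

\underline{Case 2}: transitive tournament. Choose the labels so that edges go forward in the order $c_1,c_2,1,\dots,q$. In each row, earlier nodes must have nonnegative coefficients and later nodes nonpositive ones. Take
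$$y_{c_1}=-z_2-\sum_jx_j,\qquad y_{c_2}=z_1-\sum_j(j+1)x_j,\qquad y_i=z_1+iz_2+\sum_{j\ne i}(i-j-1)x_j.$$
The control equations determine $z_1$ and $z_2$, and give $z_1+iz_2=-\sum_j(i-j-1)x_j$. In $y_i$ the terms with $j\neq i$ cancel, leaving $x_i$.

\underline{Case 3}: clique. All coefficients must be nonnegative. Take
\begin{align*}
y_{c_1}&=z_3+\sum_j jx_j, & y_{c_2}&=z_3+z_4,\\
y_{c_3}&=z_1+\sum_jx_j, & y_{c_4}&=z_2+\sum_j(j^2-1)x_j,
\end{align*}
and
$$y_i=i^2z_1+z_2+2iz_4+\sum_{j\ne i}\big((i-j)^2-1\big)x_j.$$
The control equations determine $z_1,\dots,z_4$, and give $i^2z_1+z_2+2iz_4=-\sum_j((i-j)^2-1)x_j$. Again $y_i=x_i$.

In all three cases, no row involves the variable of its own node, so the diagonal is zero.
\end{proof}

By Ramsey's theorem, almost all nodes of any large graph can be covered by disjoint large homogeneous blocks. This is why the edges inside a free set do not matter.

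\begin{proposition}\label{prop:switches}
Let $F$ be any set of $d$ nodes of $G$, with $d$ sufficiently large. There are disjoint sets $Q,U\subseteq F$ with $|U|=d-O(d/\log d)$, and a partition of $U$ into groups of a common size $q\le\log d$, with the following property. Let
\begin{equation}\label{eq:reduced}
y=x+Ex+\beta
\end{equation}
be a system on $U$, where $\beta$ is arbitrary, $E$ is compatible, and $E_{ij}=0$ whenever $i,j$ are in the same group. Then some compatible system on $F$ accepts $Q\cup S$ whenever \eqref{eq:reduced} accepts $S$, and rejects $Q\cup S$ whenever \eqref{eq:reduced} rejects $S$.
\end{proposition}

\begin{proof}
Give each pair $i<j$ in $F$ one of four colors, according to which of the edges $i\to j$ and $j\to i$ are present. A monochromatic set induces a homogeneous graph. By the standard Ramsey bound, any $4^{4k}$ nodes contain a monochromatic set of size $k$. Take $k=\lfloor\frac1{16}\log d\rfloor$, so that $4^{4k}\le\sqrt d$. Remove homogeneous blocks of size $k$ until fewer than $\sqrt d$ nodes remain.

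Apply Lemma~\ref{lem:block} to each block, with $q=k-4$. Let $Q$ be the set of all controls and $U$ the set of all switches, grouped by block. Then $|F\setminus U|\le\sqrt d+4d/k=O(d/\log d)$.

Given \eqref{eq:reduced}, take the systems of Lemma~\ref{lem:block} on all blocks, and add $(Ex_U+\beta)_i$ to the row of each switch $i$. Put $y_v=-1$ for $v\in F\setminus(Q\cup U)$. The resulting system is compatible. The equations $y_Q=0$ determine $x_Q$ from $x_U$, and reduce the rows in $U$ to \eqref{eq:reduced}.

So if $(I+E)_S$ is invertible, the equations defining the $(Q\cup S)$-solution have exactly one solution, and its values of $x$ and $y$ on $U$ are those of the $S$-solution of \eqref{eq:reduced}. These values do not depend on $M$. Choose $M$ so large that $x_c=M+\ell_c>0$ for all controls $c$ and all of the finitely many such $S$. Acceptance and rejection then carry over.
\end{proof}

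\subsection{Proof of Theorem~\ref{thm:bounds}}\label{sec:lower}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:bounds}}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound we may assume that $d$ is large, since bounded $d$ is covered by increasing $K$. Let $F$ be a free set of size $d$ with anchor $C$, and take $Q,U,q$ from Proposition~\ref{prop:switches}.

Let $P$ be a smallest union of groups with $|P|\ge5\log d$, and let $D=U\setminus P$. The switches in $P$ will carry addresses and those in $D$ will carry data. For $i\in D$, let $D_i$ be $D$ with the group of $i$ removed. Both $|D|$ and $p=|D_i|=|D|-q$ are $d-O(d/\log d)$.

\medskip
\underline{Step 1}: choosing addresses. Assign to each $i\in D$ an independent, uniformly random address $\alpha^i\in\{0,1\}^P$. Define
$$P_i=\{a\in P:\ 2\alpha^i_a-1=g_{ia}\},\qquad h_i(z)=\sum_{a\in P_i}g_{ia}(\alpha^i_a-z_a).$$
For $z\in\{0,1\}^P$, the value $h_i(z)$ is the number of positions in $P_i$ where $z$ differs from $\alpha^i$. For $i\ne j$, each $a\in P$ contributes to $h_j(\alpha^i)$ independently with probability $1/4$. Hence $h_j(\alpha^i)=0$ with probability $(3/4)^{|P|}<d^{-2}$. By a union bound, we can fix addresses such that
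\begin{equation}\label{eq:address}
h_i(\alpha^i)=0,\qquad h_j(\alpha^i)\ge1\qquad\text{for all distinct }i,j\in D.
\end{equation}

\underline{Step 2}: storing threshold families. For each $i\in D$, choose any threshold family
$$\mathcal T_i=\Big\{T\subseteq D_i:\ \sum_{j\in T}w_{ij}<t_i\Big\}\qquad\text{with } g_{ij}w_{ij}\ge0 \text{ for all } j\in D_i.$$
For $\varepsilon\ge0$, consider the following system on $U$:
\begin{equation}\label{eq:store}
\begin{aligned}
y_a&=x_a-1 &&(a\in P),\\
y_i&=x_i-h_i(x_P)+\varepsilon\Big(\sum_{j\in D_i}\frac{w_{ij}}{h_j(\alpha^i)}\,x_j-t_i\Big) &&(i\in D).
\end{aligned}
\end{equation}
For $a\in P$, the coefficient of $x_a$ in $y_i$ is $g_{ia}$ or $0$. For $j\in D_i$, the coefficient of $x_j$ is a nonnegative multiple of $w_{ij}$. Distinct switches of the same group are not coupled. So \eqref{eq:store} has the form \eqref{eq:reduced}.

\medskip
\underline{Step 3}: reading them back. For $i\in D$ and $T\subseteq D_i$, put $S(i,T)=\supp(\alpha^i)\cup T$. At $\varepsilon=0$, the matrix of \eqref{eq:store} is triangular with unit diagonal. So for small $\varepsilon$ the $S(i,T)$-solution exists. It has $x_P=\alpha^i$ exactly, and
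\begin{align*}
y_a&=-1 &&(a\in P\setminus\supp(\alpha^i)),\\
x_j&=h_j(\alpha^i)+O(\varepsilon) &&(j\in T),\\
y_j&=-h_j(\alpha^i)+O(\varepsilon) &&(j\in D\setminus T,\ j\ne i).
\end{align*}
By \eqref{eq:address}, every node other than $i$ satisfies its inequality for acceptance. At the inactive node $i$, we have $x_i=0$ and $h_i(x_P)=0$, so
$$y_i=\varepsilon\Big(\sum_{j\in T}w_{ij}-t_i+O(\varepsilon)\Big).$$
There are finitely many pairs $(i,T)$, and no subset sum equals its threshold. For sufficiently small $\varepsilon>0$, the system therefore accepts $S(i,T)$ whenever $T\in\mathcal T_i$, and rejects it otherwise.

Proposition~\ref{prop:switches} and Lemma~\ref{lem:anchor} now give a TLN $W$ with graph $G$ such that
$$C\cup Q\cup S(i,T)\in\FP(W)\quad\Longleftrightarrow\quad T\in\mathcal T_i$$
for all $i\in D$ and $T\subseteq D_i$. The sets on the left do not depend on the chosen families. Different choices of $(\mathcal T_i)_{i\in D}$ thus give different regimes. By Lemma~\ref{lem:signed} and Theorem~\ref{thm:zuev},
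\[
\log R(G)\ge|D|\,\big(\log\Th(p)-p\big)\ge d^3-O(d^3/\log d).\qedhere
\]
\end{proof}

\section{Free sets and the proofs of Theorems~\ref{thm:maximal} and~\ref{thm:cubic}}\label{sec:maximal}

To apply Theorem~\ref{thm:bounds}, we need to compare $d(G)$ with $N(G)$. Section~\ref{sec:proofmax} does this when $d(G)$ is close to $n$, and Section~\ref{sec:large} finds large free sets in the families from the introduction. Section~\ref{sec:cycles} treats graphs whose free sets are all small. Throughout, we write
$$X_k=\{j\ne k:\ j\not\to k\}.$$
A set is targetless exactly when it meets every $X_k$, and $k$ is a target exactly when $X_k=\emptyset$. We also write $\tau$ for the union of all sourceless sets. If it is nonempty, then $\tau$ is itself sourceless.

\subsection{Proof of Theorem~\ref{thm:maximal}}\label{sec:proofmax}

\begin{lemma}\label{lem:trace}
For every $\delta\in(0,1)$ there is $\eta>0$ with the following property. Let $|V|\le n$, let $\mathcal S$ be a family of subsets of $V$, and let $Y_1,\dots,Y_r$ be nonempty subsets of $V$, with $r\le n$. Suppose that each $Y_i$ has a subset that is not of the form $\sigma\cap Y_i$ with $\sigma\in\mathcal S$. Then either some subset of $V$ of size at most $\delta n$ meets every $Y_i$, or $|\mathcal S|\le2^{(1-\eta)n}$.
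\end{lemma}

\begin{proof}
Choose an integer $L$ with $(1+\ln L)/L\le\delta/2$. By Lemma~\ref{lem:hit}, some set of size at most $\delta n/2$ meets all the $Y_i$ of size at least $L$. Among the smaller $Y_i$, take a maximal collection of pairwise disjoint sets, say $m$ of them. Their union meets all the smaller $Y_i$, so the first alternative holds if $mL\le\delta n/2$.

Otherwise, the members of $\mathcal S$ avoid one intersection pattern on each of $m>\delta n/(2L)$ disjoint sets of size less than $L$. This gives $|\mathcal S|\le2^n(1-2^{-L})^{\delta n/(2L)}$, which is the second alternative.
\end{proof}

\begin{proposition}\label{prop:few}
For every $\delta\in(0,1)$ there is $\eta\in(0,1)$ such that $d(G)\le(1-\delta)n$ implies $N(G)\le n+2\cdot2^{(1-\eta)n}$.
\end{proposition}

\begin{proof}
Take $\eta\le\delta/2$ for which Lemma~\ref{lem:trace} holds with $\delta/5$ in place of $\delta$. We show that the targetless sets and the sourceless sets each number at most $2^{(1-\eta)n}$.

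If targetless sets exist, then all $X_k$ are nonempty, and no targetless set has empty intersection with any $X_k$. A set $C$ of size at most $\delta n/5$ meeting every $X_k$ would be an anchor for $[n]\setminus C$, contrary to the bound on $d(G)$. So Lemma~\ref{lem:trace} gives the claim for targetless sets.

For sourceless sets, the claim is clear if $|\tau|\le(1-\delta/2)n$. Assume otherwise, and put $Y_i=\{i\}\cup\{j\in\tau:j\to i\}$ for $i\in\tau$. No sourceless set meets $Y_i$ in exactly $\{i\}$. Suppose that $C_0\subseteq\tau$ meets every $Y_i$ and $|C_0|\le\delta n/5$. Enlarge $C_0$ to a set $C$ by adding, for each of its nodes, one in-neighbor from $\tau$. Nodes of $\tau\setminus C_0$ receive an edge from $C_0$, and nodes of $C_0$ receive an edge from $C$. Thus $\tau\setminus C$ is free. Its size exceeds $(1-\delta/2-2\delta/5)n>(1-\delta)n$, a contradiction. Lemma~\ref{lem:trace} again gives the claim.
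\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:maximal}}]
If $d(G_n)/n\to1$, then Theorem~\ref{thm:bounds} and $N(G_n)\le2^n$ give $\log R(G_n)=(1+o(1))n^3$. If not, then $d(G_n)\le(1-\delta)n$ for some $\delta\in(0,1)$ and infinitely many $n$. Along these $n$, Propositions~\ref{prop:few} and~\ref{prop:upper} give $\log R(G_n)\le(1-\eta+o(1))n^3$.
\end{proof}

\subsection{Graphs with large free sets}\label{sec:large}

Nodes of very high in-degree can obstruct anchors of type (b), but they supply anchors of type (a).

\begin{lemma}\label{lem:H}
Let $H=\{k:|X_k|<\sqrt n\}$. Then $d(G)\ge|H|-\sqrt n-2$. If $G$ has no target, then also
\begin{equation}\label{eq:H}
d(G)\ge n-|H|-O(\sqrt n\log n),
\end{equation}
and hence $d(G)\ge n/2-O(\sqrt n\log n)$.
\end{lemma}

\begin{proof}
The first bound is trivial unless $H$ contains a set $C$ of size $\lceil\sqrt n\rceil+1$. Each $k\in H$ then has $|C\setminus\{k\}|>|X_k|$, and so receives an edge from $C$. Thus $H\setminus C$ is free.

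By Lemma~\ref{lem:hit}, some set of size $O(\sqrt n\log n)$ meets $X_k$ for all $k\notin H$. If $G$ has no target, we can add one element of $X_k$ for each $k\in H$. The resulting set is targetless, so its complement is free. This proves \eqref{eq:H}. The last statement is the average of the two bounds.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:families}}]
In each case we check that $d(G_n)=n-o(n)$.

1. If $H$ is empty, there is no target and \eqref{eq:H} applies. Otherwise, take $v\in H$ and a neighbor $u$ of $v$. Then $\{u,v\}$ is an anchor of type (a) for the remaining neighbors of $v$, of which there are at least $n-\sqrt n-2$.

2. For any two nodes $j,k$ of an oriented graph, $j\in X_k$ or $k\in X_j$. Hence $\binom{|H|}{2}\le|H|\sqrt n$, so $|H|\le2\sqrt n+1$. Now use \eqref{eq:H}.

3 and 4. Apply Lemma~\ref{lem:hit} to the in-neighborhoods of all nodes in case 3, and to the sets $X_k$ in case 4. It gives a set of size $o(n)$ that is an anchor for its complement.

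The final statement follows from any one case together with Proposition~\ref{prop:upper}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:dag}}]
A DAG with a target is robust by the main theorem of \cite{robust}. If $G$ has no target, let $t$ be a node with no outgoing edges, and pick $u\in X_t$. Then $\{t,u\}$ is targetless, so $d(G)=n-2$. Apply Theorem~\ref{thm:bounds}.
\end{proof}

\subsection{Disjoint cycles and proof of Theorem~\ref{thm:cubic}}\label{sec:cycles}

A graph with no large free set can still have exponentially many sourceless sets. The next lemma shows that this requires many disjoint cycles.

\begin{lemma}\label{lem:boundary}
With $d=d(G)$ and $\nu=\nu(G)$, there are at most $2^\nu\sum_{i\le3d}\binom ni$ sourceless sets.
\end{lemma}

\begin{proof}
Assume $\tau\neq\emptyset$. Call $\pi:\tau\to\tau$ a {\it parent map} if $\pi(v)\to v$ for all $v\in\tau$. The image of any parent map is an anchor for the rest of $\tau$, so it omits at most $d$ nodes of $\tau$. Fix one parent map $\pi$. For a sourceless set $\sigma$, let
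$$B_1=\{v\in\tau\setminus\sigma:\pi(v)\in\sigma\},\qquad B_2=\{v\in\sigma:\pi(v)\notin\sigma\}.$$

There is a parent map that sends $\sigma$ into $\sigma$ and agrees with $\pi$ elsewhere. It sends $\sigma\cup B_1$ into $\sigma$, so its image has size at most $|\tau|-|B_1|$. Hence $|B_1|\le d$. Moreover,
$$|\sigma|-d\le|\pi(\tau)\cap\sigma|\le|\pi^{-1}(\sigma)|=|\sigma|-|B_2|+|B_1|,$$
so $|B_2|\le2d$.

The set $B_1\cup B_2$ has size at most $3d$, and it records for each $v\in\tau$ whether exactly one of $v$ and $\pi(v)$ lies in $\sigma$. So $\sigma$ is determined by this set together with one bit for each weakly connected component of the graph with edges $\pi(v)\to v$. Iterating $\pi$ produces a directed cycle in each component, so there are at most $\nu$ components.
\end{proof}

Disjoint cycles also store threshold families. The mechanism differs from that of Section~\ref{sec:lower}: here a support is lost when the gain of a feedback loop passes $1$.

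\begin{proposition}\label{prop:cycles}
If $\nu=\nu(G)$ is sufficiently large and $d=d(G)\le\nu/10$, then $\log R(G)\ge\nu^3/1000$.
\end{proposition}

\begin{proof}
Let $r=\lfloor\nu/2\rfloor$, and take $2r$ disjoint cycles $Z_i$, indexed by the union of two disjoint sets $\mathcal I$ and $\mathcal J$ of size $r$. Let $\pi(v)$ be the predecessor of $v$ on its cycle. Choose $v_i\in Z_i$ and put $u_i=\pi(v_i)$. For $i\in\mathcal I$, define
$$J_i=\{j\in\mathcal J:\ u_j\not\to v_i\text{ and }u_i\not\to v_j\}.$$
For each of the $2r$ cycles, the out-neighbors of $u_i$ outside $Z_i$ form a free set with anchor $Z_i$, so there are at most $d$ of them. The average of $|J_i|$ is therefore at least $r-2d\ge\nu/4$. Since $|J_i|\le\nu/2$, at least $r/3$ indices have $|J_i|\ge\nu/8$.

For each $i\in\mathcal I$, choose a nonempty threshold family $\mathcal T_i$ on $J_i$ with weights $w_{ij}\ge0$. Its threshold is positive, and we scale it to $1$. Define a system on $[n]$ by
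$$y_{v_i}=x_{u_i}-1-\sum_{j\in J_i}w_{ij}x_{u_j}\quad(i\in\mathcal I),\qquad
y_{v_j}=x_{u_j}-1-\sum_{i:\,j\in J_i}x_{u_i}\quad(j\in\mathcal J),$$
with $y_v=x_{\pi(v)}-1$ for all other nodes on the cycles, and $y_v=-1$ off the cycles. This system is compatible, and its constant term is $-\one$.

Let $i\in\mathcal I$ and $T\subseteq J_i$. Put $\sigma=Z_i\cup\bigcup_{j\in T}Z_j$ and $w=\sum_{j\in T}w_{ij}\ne1$. The equations defining the $\sigma$-solution have the unique solution
$$x_{u_i}=\frac{1+w}{1-w},\qquad x_{u_j}=1+x_{u_i}\quad(j\in T),\qquad x_v=1\ \text{ for all other }v\in\sigma.$$
If $w<1$, this is positive on $\sigma$, and $y_k\le-1$ for all $k\notin\sigma$. So $\sigma$ is accepted. If $w>1$, then $x_{u_i}<0$ and $x_{v_i}=1$, so $\sigma$ is rejected and its solution has a positive entry.

Lemma~\ref{lem:realize} gives a TLN with graph $G$ from whose regime every $\mathcal T_i$ can be read off. By Lemma~\ref{lem:signed} and Theorem~\ref{thm:zuev}, an index with $p=|J_i|\ge\nu/8$ allows at least $2^{-p}\Th(p)-1\ge2^{p^2/2}$ choices of $\mathcal T_i$. Hence $\log R(G)\ge\frac r3\cdot\frac12(\nu/8)^2\ge\nu^3/1000$.
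\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:cubic}}]
Part (i) follows from Lemma~\ref{lem:H} and Theorem~\ref{thm:bounds}.

For part (ii), note that $1\le\mu\le n$, so $\mu\log(2n/\mu)\ge\max\{\mu,\log n\}$. By Proposition~\ref{prop:upper}, it suffices to show that $\log N(G)=O(\mu\log(2n/\mu))$. This is clear when $n$ is bounded or $\mu\ge n/3$. In the remaining case, Lemma~\ref{lem:H} shows that $G$ has a target, so there are no targetless sets. Lemma~\ref{lem:boundary} then gives
$$N(G)\le n+2^\mu\Big(\frac{en}{3\mu}\Big)^{3\mu},$$
as required.

For part (iii), if $d(G)\ge\mu/10$ we apply Theorem~\ref{thm:bounds}. Otherwise $\mu=\nu(G)$, and we apply Proposition~\ref{prop:cycles}. The final statement follows from (ii) and (iii), since $t\log(2/t)$ is bounded on $(0,1]$ and tends to $0$ with $t$.
\end{proof}

\subsection{Examples}\label{sec:examples}

The first, fifth and sixth rows of Table~\ref{table} follow from Corollaries~\ref{cor:families} and~\ref{cor:dag}. The third follows from Theorem~\ref{thm:cubic}, and shows that $\nu(G)$ cannot be omitted from that theorem.

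In the second row, a cycle $Z$ feeds a target $t$. The only admissible sets that are not singletons are $Z$ and $Z\cup\{t\}$. We use three facts from \cite{robust}: a singleton is a support exactly when its node has no outgoing edges, $|\FP(W)|$ is odd, and this graph is not robust. They show that there are exactly two regimes, $\{\{t\}\}$ and $\{\{t\},Z,Z\cup\{t\}\}$. So there is no analogue of Theorem~\ref{thm:cubic}(i) for graphs without sources.

In the fourth row, let the clique have size $m$. The collapse theorem of \cite{robust} says that $\FP(W)$ equals the regime of the subnetwork on the clique. Hence $\log R(G)\le m^3+6m^2$, while $d(G)=m-2$. The leading term $d^3$ in Theorem~\ref{thm:bounds} is therefore attained at every value of $\lim d/n$ in $(0,1]$.

Finally, a graph without a target need not be maximally flexible. Let $n=2m$, and arrange a set $V$ of $m$ nodes in a cyclic order. Let each node of $V$ receive edges from all other nodes except its predecessor in $V$, and let the remaining $m$ nodes be sources. Every sourceless set lies in $V$ and every targetless set contains $V$. Thus $N(G)\le n+2^{m+1}$, and $\log R(G)\le(\frac12+o(1))n^3$. The best constant in Theorem~\ref{thm:cubic}(i) therefore lies between $1/8$ and $1/2$; we have not determined it.

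\end{document}
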